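\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}[section]
\newtheorem{theo}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[prop]{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sm}{\mathcal{S}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\egaldef}{\stackrel{\mathrm{def}}{=}}

\title{Metastable states of Markov random fields\\
from stable Belief Propagation fixed points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a Markov random field with cycles, belief propagation may have many fixed
points, and the stable ones are commonly taken to describe modes of the
distribution. We prove that they do, for binary pairwise models with arbitrary
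couplings and fields on locally sparse graphs, random regular graphs included.
Consider a fixed point whose beliefs are bounded below and which satisfies a
uniform form of the stability condition of Martin, Lasgouttes and Furtlehner.
We attach to it a set of configurations, isolated by an exponential bottleneck,
on which the beliefs are asymptotically the true marginals and from which the
algorithm retrieves the fixed point. On random regular graphs, the mass of this
set is, up to a factor $1+o(1)$, the Bethe partition function times an explicit
product over cycles. The proof rests on an exact representation of the field by
unit propagation in a random 2-SAT formula, which stability makes subcritical.
\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a simple graph with $n$ vertices, each carrying a variable
$x_i\in\{-1,1\}$. We study Markov random fields (MRF) of the form
\begin{equation}\label{eq:joint}
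p(x)=\frac1Z\prod_{i\in V}\phi_i(x_i)\prod_{ij\in E}\psi_{ij}(x_i,x_j),
\end{equation}
with strictly positive potentials. The potentials may vary from site to site,
the interactions may have either sign, and they may be chosen after looking at
the graph.

Belief propagation (BP)~\cite{Pearl} estimates the marginals of $p$ by passing
messages along the edges. Its fixed points are the stationary points of the
Bethe free energy~\cite{YFW}. Each one provides a set of beliefs $b$ and an
estimate $Z_B(b)$ of $Z$. The classical convergence criteria \cite{TJ,MK} force
the fixed point to be unique. Martin, Lasgouttes and Furtlehner~\cite{MLF} were
interested in the opposite situation, where several fixed points encode several
patterns~\cite{FLA}. They showed that a fixed point is locally stable when
$\lambda_1\mu_2<1$. Here $\lambda_1$ is the Perron eigenvalue of the
non-backtracking matrix of the graph, and $\mu_2$ is the largest correlation
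between neighbors under the beliefs.

Stability is a property of the algorithm. It implies that the fixed point is a
local minimum of the Bethe free energy~\cite{Heskes,WF}, but this does not say
that the pattern is present in the measure $p$. Yet the cavity
method~\cite[Ch.~19]{MM} treats suitable fixed points as components of $p$ with
weights proportional to $Z_B(b)$, and so do procedures that average fixed
points~\cite{KMCP}.

Rigorous results on this correspondence are of two kinds. Coja-Oghlan and
Perkins~\cite{CP1,CP2} go from states to fixed points: the measure of a random
factor graph splits into parts, each of which yields an approximate fixed
point. They note that some fixed points correspond to no state, and that
selecting the right ones may require arguments specific to the model. The
direction from fixed points to states is understood under correlation
decay~\cite{DMS,MV}, and for particular homogeneous models, such as the Ising
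ferromagnet~\cite{MMS} and the Potts and random cluster models on random
regular graphs~\cite{CGGRSV,HJP}. These proofs rely on uniqueness, monotonicity,
moments over the random graph, or a perturbative regime. The recent algebraic
recovery of $Z$ from all complex fixed points~\cite{Wat} does not identify
fixed points with states.

We show here that stability is a selection criterion that needs no further
knowledge of the model. Theorem~\ref{thm:main} attaches disjoint metastable
sets $\Omega_b$ to all the uniformly stable fixed points with beliefs bounded
below, including those whose weight is exponentially small. On a random regular
graph the condition $\lambda_1\mu_2\le\theta<1$ suffices, and simultaneously
for all potentials and all such fixed points,
\begin{equation}\label{eq:weight}
p(\Omega_b)=(1+o(1))\,\frac{Z_B(b)}{Z}
\prod_{\text{cycles }C}\Bigl(1+\prod_{ij\in C}\rho_{ij}\Bigr),
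\end{equation}
where $\rho_{ij}$ is the correlation coefficient of the belief $b_{ij}$.

Section~\ref{sec:bp} recalls the algorithm and defines the stability condition.
Section~\ref{sec:forcing} represents the MRF by a random process built from any
one fixed point, and derives a lower bound on $Z$ that holds on every graph.
The main theorem is stated and proved in Section~\ref{sec:states}, and
Section~\ref{sec:conclusion} discusses its scope.

\section{The belief propagation algorithm}\label{sec:bp}

BP keeps a positive message on each oriented edge. All messages are updated in
parallel, and normalized, according to
\[
m_{i\to j}(x_j)\gets\text{const}\cdot\sum_{x_i}\psi_{ij}(x_i,x_j)\,n_{i\to j}(x_i),
\qquad
n_{i\to j}\egaldef\phi_i\prod_{k\in\partial i\setminus j}m_{k\to i}.
\]
The beliefs are the probability distributions
$b_i\propto\phi_i\prod_{k\in\partial i}m_{k\to i}$ and
$b_{ij}\propto\psi_{ij}\,n_{i\to j}\,n_{j\to i}$. They determine the normalized
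messages~\cite{MLF}, so we name a fixed point by its beliefs $b$. We say that
BP is \emph{started at the configuration $x$} when the initial messages are
proportional to $\psi_{ij}(x_i,\cdot)$.

At a fixed point, $b_{ij}$ has marginals $b_i$ and $b_j$. For $U\subset V$, let
$G[U]$ be the induced subgraph and put
\[
\hat\psi_{ij}\egaldef\frac{b_{ij}}{b_i\,b_j},\qquad
\hat p_U(x)\egaldef\prod_{i\in U}b_i(x_i)\prod_{ij\in G[U]}\hat\psi_{ij}(x_i,x_j),
\qquad \hat p\egaldef\hat p_V .
\]
The messages cancel in $\hat p$, which gives the reparametrization~\cite{WJW}
\begin{equation}\label{eq:reparam}
p(x)=\frac{Z_B(b)}{Z}\,\hat p(x).
\end{equation}
Averaging the logarithm of this identity against the beliefs shows that the
constant $Z_B(b)$ is indeed the Bethe partition function.

Let $s_i(x)\egaldef\sqrt{b_i(-x)/b_i(x)}$. The function $x\,s_i(x)$ has mean
$0$ and variance $1$ under $b_i$, so
\begin{equation}\label{eq:rho}
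\hat\psi_{ij}(x,y)=1+\rho_{ij}\,xy\,s_i(x)s_j(y).
\end{equation}
For a walk or a subgraph $P$, we write $|P|$ for its number of edges and $w_P$
for the product of the $\rho_{ij}$ over them. Paths and cycles are always
self-avoiding, and cycles are not oriented. Since
$\sum_yb_j(y)\hat\psi_{ij}(x,y)=1$, a vertex $j$ of degree at most one in
$G[U]$ can be summed out of $\hat p_U$, leaving $\hat p_{U\setminus j}$. When
$G[U]$ is a tree, $\hat p_U$ is thus the Markov chain with marginals $b_{ij}$.
When $G[U]$ is a cycle $C$, expanding \eqref{eq:rho} shows that $\hat p_U$ has
total mass $1+w_C$, the simplest case of the loop series~\cite{CC}.

Compare arbitrary messages $m'$ to the messages $m$ of the fixed point by
writing $m'_{i\to j}(y)\propto m_{i\to j}(y)e^{y\Delta_{i\to j}}$. The update
becomes
\begin{equation}\label{eq:update}
\Delta_{i\to j}\gets g_{ij}\Bigl(\sum_{k\in\partial i\setminus j}\Delta_{k\to i}\Bigr),
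\qquad
g_{ij}(h)\egaldef\frac12\log
\frac{\sum_xb_{ij}(x\mid x_j=1)\,e^{hx}}{\sum_xb_{ij}(x\mid x_j=-1)\,e^{hx}} .
\end{equation}
We have $g_{ij}(0)=0$ and $g_{ij}'(0)=\rho_{ij}\sqrt{v_i/v_j}$, where
$v_i\egaldef b_i(1)b_i(-1)$. The Jacobian is therefore similar to the
non-backtracking matrix of $G$ weighted by the $\rho_{ij}$.

\begin{defin}\label{def:stable}
Let $M\ge1$ and $0<\theta<1$. A fixed point is \emph{$(M,\theta)$-stable} if,
for every vertex $i$ and every $\ell\ge0$,
\[
\sum_P|w_P|\le M\theta^\ell,
\]
where $P$ runs over the non-backtracking walks of length $\ell$ starting at $i$.
\end{defin}

This is the condition of~\cite{MLF} with its constants made explicit, and with
each edge keeping its own correlation. In our setting $\mu_2=\max|\rho_{ij}|$.
On a $d$-regular graph $\lambda_1=d-1$, and $\lambda_1\mu_2\le\theta$ implies
$(2,\theta)$-stability. On a graph of maximal degree $d$ with a positive Perron
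vector, it implies $(dM_0,\theta)$-stability, where $M_0$ is the largest ratio
of two entries of that vector. For attractive models all $\rho_{ij}$ are
nonnegative, and the definition just asks that the powers of the Jacobian decay
geometrically.

\section{The forcing process}\label{sec:forcing}

In this section the graph is arbitrary, and so is the fixed point $b$. We
construct a random configuration $X$ and a random weight $W$ such that the
weighted law of $X$ is $\hat p$.

\subsection{An exact representation}

Let $\sigma_{ij}$ be the sign of $\rho_{ij}$, taken to be $1$ if $\rho_{ij}=0$.
The edge $ij$ disfavors the two pairs of values $(x,-\sigma_{ij}x)$, $x=\pm1$.
Put
\[
\pi_{ij}(x)\egaldef1-\hat\psi_{ij}(x,-\sigma_{ij}x)
=|\rho_{ij}|\,\frac{s_i(x)}{s_j(\sigma_{ij}x)}\in[0,1).
\]
Then
\begin{equation}\label{eq:split}
\hat\psi_{ij}(x,y)=1-\pi_{ij}(x)+\pi_{ij}(x)\,\frac{\ind{y=\sigma_{ij}x}}{b_j(y)},
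\end{equation}
since the two sides agree at $y=-\sigma_{ij}x$ and both have mean $1$ under $b_j$.

Declare each disfavored pair $(x,-\sigma_{ij}x)$ \emph{forbidden},
independently, with probability $\pi_{ij}(x)$. This defines a random 2-SAT
formula. A forbidden pair can be read as the implication
$x_i=x\Rightarrow x_j=\sigma_{ij}x$, or as its contrapositive. Given a walk
$P=(i_0,\dots,i_\ell)$ with distinct edges and a value $y_0$, set
$y_k=\sigma_{i_{k-1}i_k}y_{k-1}$. We call $P$ \emph{open from $y_0$} if the pair
$(y_{k-1},-y_k)$ is forbidden on its $k$th edge for each $k$. The probabilities
telescope:
\begin{equation}\label{eq:telescope}
\PP(P\text{ is open from }y_0)=|w_P|\,\frac{s_{i_0}(y_0)}{s_{i_\ell}(y_\ell)} .
\end{equation}

Number the vertices $1,\dots,n$ so that $\min_xb_i(x)$ is nondecreasing in $i$,
and fix an order on the oriented edges. Initially no vertex is assigned, no
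edge is examined, and $W=1$. The process has stages $t=1,\dots,n$. Stage $t$ is
void if vertex $t$ is already assigned. Otherwise $t$ is its \emph{root} and
receives an independent value $X_t$ of law $b_t$. Then, as long as possible, we
examine the first oriented edge $(i,j)$ such that $i$ is assigned and $ij$ has
not been examined in either direction. Let $y=\sigma_{ij}X_i$.
\begin{itemize}
\item If $(i,j)$ is not open from $X_i$, nothing happens.
\item If it is open and $j$ is unassigned, set $X_j=y$ and call $i$ the parent
of $j$.
\item If it is open and $j$ is assigned, multiply $W$ by $\ind{X_j=y}/b_j(y)$.
\end{itemize}

The vertices assigned in stage $t$ form its \emph{cluster} $Q_t$, which the
parent relation makes into a tree. Let $U_t$ be the set of vertices left
unassigned after stage $t$, and $\F_t$ the $\sigma$-field of what has been
observed so far. The edges not yet examined are exactly those of $G[U_t]$, and
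their clauses are independent of $\F_t$. In the third case above, $i$ and $j$
therefore belong to the same cluster. We say that the stage \emph{closes} the
cycle formed by $ij$ and the tree path from $i$ to $j$. Note that either $W=0$
or $W\ge1$.

This is the unit clause algorithm of random satisfiability~\cite{CR}, with a
weight added. When all $b_i$ are uniform, \eqref{eq:split} is the
Edwards--Sokal decomposition~\cite{ES}. In general the decomposition depends on
the direction in which the edge is reached, and this is what makes
\eqref{eq:telescope} reproduce the Jacobian of BP.

\begin{lem}\label{lem:rep}
\begin{enumerate}
\item[(i)] Run one stage in an induced subgraph $G[U]$, from any root. Let $Q$
be its cluster and $W'$ the product of its weight factors. For every
configuration $x$,
\[
\hat p_U(x)=\EE\bigl[W'\,\ind{X_Q=x_Q}\,\hat p_{U\setminus Q}(x)\bigr].
\]
Consequently $\hat p(x)=\EE[W\ind{X=x}]$ and $Z/Z_B(b)=\EE W$.
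\item[(ii)] Under the probability measure
$\PP^x\egaldef W\ind{X=x}\,\PP/\hat p(x)$, the clusters have the law obtained by
running the same exploration with each oriented edge $(i,j)$ open
independently with probability
\[
\pi^x_{ij}\egaldef
\frac{\pi_{ij}(x_i)\,\ind{x_j=\sigma_{ij}x_i}}{b_j(x_j)\,\hat\psi_{ij}(x_i,x_j)} .
\]
\end{enumerate}
\end{lem}

\begin{proof}
During the stage, multiply the current weight by
\[
\prod_{i\text{ assigned}}\ind{X_i=x_i}\prod_{i\text{ unassigned}}b_i(x_i)
\prod_{ij\text{ unexamined}}\hat\psi_{ij}(x_i,x_j).
\]
Drawing the root value preserves the conditional mean of this quantity. By
\eqref{eq:split}, so does examining $(i,j)$, whether $j$ is assigned or not.
Comparing the initial and final values gives the first identity of (i), and
the others follow by iteration.

For (ii), the next edge to be examined depends only on which of the previous
ones were open. The event that $X=x$ with a given sequence of outcomes has
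$W$-weighted probability
\[
\prod_ib_i(x_i)\prod_{(i,j)\text{ not open}}\bigl(1-\pi_{ij}(x_i)\bigr)
\prod_{(i,j)\text{ open}}\frac{\pi_{ij}(x_i)\ind{x_j=\sigma_{ij}x_i}}{b_j(x_j)},
\]
each edge being oriented as it was examined. By \eqref{eq:split}, this equals
$\hat p(x)\prod_{\text{not open}}(1-\pi^x_{ij})\prod_{\text{open}}\pi^x_{ij}$.
\end{proof}

\subsection{A lower bound on the partition function}

A \emph{lasso} $L$ is a cycle $C$ together with a path, possibly empty, that
meets $C$ only at one of its ends. It is \emph{frustrated} if $w_C<0$.

\begin{prop}\label{prop:lasso}
For every fixed point on every graph,
\[
\frac{Z}{Z_B(b)}\ \ge\ \PP(W\ne0)\ \ge
\prod_{L\text{ frustrated}}\bigl(1-|w_L|\bigr)^2 .
\]
If $b$ is $(M,\theta)$-stable, the last product is at least
$\prod_{C:\,w_C<0}(1-|w_C|)^{2M|C|/(1-\theta)}$.
\end{prop}

For attractive models the product is empty. We recover the pairwise case of
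Ruozzi's inequality $Z\ge Z_B(b)$~\cite{Ruozzi}, conjectured in~\cite{SWW} and
also proved in~\cite{WJ}.

\begin{proof}
The first inequality follows from Lemma~\ref{lem:rep}. Suppose that stage $t$
produces a zero factor at the edge $(i,j)$, and let $k$ be the last common
ancestor of $i$ and $j$. Walk down the tree from $t$ to $i$, cross to $j$, and
go up the tree to $k$. This walk is open from $X_t$: it reaches $j$ with the
value $-X_j$, and on the way up it uses the contrapositives of the implications
that assigned $j$. It returns to $k$ with the value $-X_k$, so it runs through
a frustrated lasso. By contraposition again, the event that it is open does not
depend on the direction in which the cycle is run.

Let $\mathcal L_t$ be the set of frustrated lassos whose smallest vertex is $t$,
and whose path is empty or has $t$ as its free end. These sets are disjoint, and
the lasso just found belongs to $\mathcal L_t$. By \eqref{eq:telescope} and the
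numbering of the vertices, $L\in\mathcal L_t$ is open from $x$ with probability
at most $|w_L|\chi(x)$, where $\chi(x)\egaldef s_t(x)\max_ys_t(y)$. These events
are increasing in the independent clauses. Harris's inequality~\cite{Harris}
says that decreasing events are positively correlated. Hence, given $\F_{t-1}$
and the root value $x$, the stage produces no zero with probability at least
\[
\prod_{L\in\mathcal L_t}\bigl(1-|w_L|\chi(x)\bigr)_+ .
\]
All factors are nonincreasing in $\chi(x)$, so the mean of the product under
$b_t$ is at least the product of the means. Let $q=\min_xb_t(x)$. Then $\chi$
equals $1$ with probability $1-q$ and $(1-q)/q$ with probability $q$. With
$u=|w_L|$, the mean of one factor is
\[
(1-q)(1-u)+\bigl(q-u(1-q)\bigr)_+\ \ge\ (1-u)^2 .
\]
Indeed, the first term suffices if $q\le u$, and otherwise the left side is at
least $1-2u+2uq$. Multiplying over the stages gives the second inequality.

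For the last statement, use $1-|w_Pw_C|\ge(1-|w_C|)^{|w_P|}$. The sum of $|w_P|$
over the paths attached to $C$, the empty one included, is at most
$M|C|/(1-\theta)$.
\end{proof}

\section{States of stable BP fixed points}\label{sec:states}

\subsection{Locally sparse graphs}

\begin{defin}\label{def:sparse}
A sequence of graphs $G_n$, with $n$ vertices and degrees at most $d$
($d\ge2$), is \emph{locally sparse} if
\begin{enumerate}
\item[(a)] for each $\ell$, the number of cycles of length $\ell$ is $o(n)$;
\item[(b)] for each $\epsilon>0$ there is $\delta(\epsilon)>0$ such that, for
large $n$, every set $S$ of at most $\delta(\epsilon)n$ vertices spans at most
$(1+\epsilon)|S|$ edges.
\end{enumerate}
\end{defin}

By (b), a connected subgraph of bounded size contains at most one cycle when
$n$ is large.

Fix such a sequence, together with $M$, $\theta$, $\beta\in(0,1/2)$ and
$\gamma\in(1,1/\theta)$. Given potentials on $G_n$, let $\mathcal B$ be the set
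of $(M,\theta)$-stable fixed points all of whose beliefs $b_i$, $b_{ij}$ have
entries at least $\beta$. The influence of the cycles on $b$ is measured by
\[
\Lambda\egaldef\sum_C\gamma^{|C|}|w_C| .
\]
Cycles longer than $\ell$ contribute at most $nM\sum_{k>\ell}(\gamma\theta)^k$,
so (a) gives $\Lambda=o(n)$ on $\mathcal B$.

Let $S_i$ be the ball of radius $R$ around $i$. An \emph{$R$-local observable}
is a sum $F=\sum_if_i$, where $|f_i|\le1$ and $f_i$ depends only on the
variables in $S_i$. The value that BP predicts for it is
\[
\bar F\egaldef\sum_{i:\ G[S_i]\text{ is a tree}}\ \sum_{x_{S_i}}\hat p_{S_i}(x)f_i(x).
\]

\begin{theo}\label{thm:main}
There is $c>0$ such that the following holds for large $n$ and all potentials
on $G_n$. There are sets of configurations $\Omega_b\subset\Omega_b^+$,
$b\in\mathcal B$, with the $\Omega_b^+$ pairwise disjoint, such that:
\begin{enumerate}
\item[(i)] The weight of $\Omega_b$ is
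\[
p(\Omega_b)=\frac{Z_B(b)}{Z}\exp\bigl(O(\Lambda)+o(1)\bigr).
\]
If $\Lambda$ stays bounded, and so does the number of cycles of each given
length, then \eqref{eq:weight} holds.
\item[(ii)] For all $R$ and $\zeta>0$ there is $c'>0$ such that, for large $n$,
every $R$-local observable satisfies
\[
p\bigl(|F-\bar F|>\zeta n\bigm|\Omega_b\bigr)\le e^{-c'n}.
\]
\item[(iii)] The set $\Omega_b^+$ contains all configurations within Hamming
distance $cn$ of $\Omega_b$, and
\[
p(\Omega_b^+\setminus\Omega_b)\le e^{-cn}\,p(\Omega_b).
\]
\item[(iv)] BP started at any configuration of $\Omega_b^+$ converges to $b$.
\end{enumerate}
All estimates are uniform in the potentials and in $b\in\mathcal B$.
\end{theo}

Part (ii) says that $p(\cdot\mid\Omega_b)$ is a pure state described by $b$.
Applied to the observable built from the signs of the errors, it gives
\[
\sum_{ij\in E}\ \sum_{x_i,x_j}\bigl|p(x_i,x_j\mid\Omega_b)-b_{ij}(x_i,x_j)\bigr|=o(n),
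\]
and it shows that every local observable has conditional variance $o(n^2)$.
Part (iii) is metastability. The Glauber dynamics of $p$, started from
$p(\cdot\mid\Omega_b)$, has law at most $p/p(\Omega_b)$ at each time. It
therefore leaves $\Omega_b$ within $T$ steps with probability at most $Te^{-cn}$.
By (iv), BP retrieves $b$ exactly from one sample of the state, even if $cn$ of
its variables have been changed by an adversary.

\begin{cor}\label{cor:regular}
Let $G_n$ be a uniformly random $d$-regular graph, $d\ge3$, and fix $\beta>0$
and $\theta<1$. With probability tending to one, formula \eqref{eq:weight} and
statements (ii)--(iv) hold simultaneously for all potentials and all fixed
points with beliefs at least $\beta$ and $\lambda_1\mu_2\le\theta$. In
particular, summing over these fixed points,
\[
Z\ge(1-o(1))\sum_bZ_B(b)\prod_C(1+w_C).
\]
\end{cor}

For homogeneous models, cycle corrections of this kind are familiar from small
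subgraph conditioning~\cite{Janson} and from polymer expansions~\cite{HJP}. The
idea of discarding objects of linear size on an expanding graph also appears in
polymer expansions~\cite{MV,HJP}. In our proof, the randomness of the graph is
used only to check Definition~\ref{def:sparse} and to count cycles.

The proof has two independent ingredients. We first show that the basin of a
stable fixed point has linear size, and then we analyze the forcing process.
Throughout, $b\in\mathcal B$, $n$ is large and $\kappa\egaldef1/\beta$. All
ratios $s_i(x)/s_j(y)$ and $\sqrt{v_i/v_j}$ are at most $\kappa$. Also
$\beta\le\hat\psi_{ij}\le\kappa$, whence
$|\rho_{ij}|=\sqrt{\pi_{ij}(1)\pi_{ij}(-1)}\le1-\beta$. The positive constants
$K$ and $c$ may change from line to line. They depend only on
$d,M,\theta,\beta,\gamma$ and the function $\delta(\cdot)$.

\subsection{Basins of attraction}

The following argument is in the spirit of expander decoding~\cite{SS,BM}.

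\begin{prop}\label{prop:basin}
There are constants $\eta,\alpha>0$ such that BP converges to $b$ from any
messages that satisfy $|\Delta_e|\le\eta$ on all but at most $\alpha n$ oriented
edges $e$.
\end{prop}

\begin{proof}
With $a_\pm=\frac12\log\bigl(b_{ij}(1,\pm1)/b_{ij}(-1,\pm1)\bigr)$, we have
\[
g_{ij}'(h)=\frac{\sinh(a_+-a_-)}{2\cosh(h+a_+)\cosh(h+a_-)} .
\]
Together with \eqref{eq:update}, this gives
\begin{equation}\label{eq:gbounds}
|g_{ij}|\le\tfrac12\log\kappa,\qquad
|g_{ij}'|\le\tau\egaldef\frac{1-\beta}{1+\beta},\qquad
|g_{ij}'(h)|\le e^{2|h|}|g'_{ij}(0)|.
\end{equation}

We view the value $\Delta^\ell_e$ after $\ell\ge1$ updates as a function on the
computation tree. It has one \emph{input} $\Delta^0_{e_\ell}$ for each
non-backtracking sequence of oriented edges $e_\ell,\dots,e_1,e_0=e$, and the
inputs may be varied separately. By \eqref{eq:gbounds}, changing one input by
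$u$ changes the output by at most $\tau^\ell\min(|u|,K_0)$, where
$K_0=\tau^{-1}\log\kappa$.

Put $M'=d\kappa M$, and choose $\eta$ so that $e^{2dM'\eta}\le\theta^{-1/2}$. If
all inputs have modulus at most $\eta$, the output has modulus at most
$M'\theta^{\ell/2}\eta$. Indeed, by induction every argument $h$ met in the
computation satisfies $|h|\le dM'\eta$, so that
$|g_{ij}(h)|\le\theta^{-1/2}|g'_{ij}(0)h|$. The product of the $|g_{ij}'(0)|$
along a walk $P$ is at most $\kappa|w_P|$, and there are at most $d$ choices for
$e_\ell$ given the other edges. The bound now follows from stability.

Let $D=\{e:|\Delta_e^0|>\eta\}$, and let $N_\ell(e)$ be the number of inputs of
$\Delta_e^\ell$ with $e_\ell\in D$. Setting these inputs to zero one at a time
yields
\begin{equation}\label{eq:dirty}
|\Delta^\ell_e|\le M'\theta^{\ell/2}\eta+K_0\tau^\ell N_\ell(e).
\end{equation}
In particular, BP converges to $b$ if $D$ is empty. It is therefore enough to
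show that a fixed number of updates halves $|D|$ whenever $|D|\le\alpha n$.

Choose $k\ge1$ with $2K_0\tau^k\le\eta/2$, put $N=16d^{k+2}$, and choose $\ell$
such that
\[
M'\theta^{\ell/2}\eta+2NK_0\tau^\ell\le\frac{\eta}{2d^k}.
\]
Call $e$ \emph{heavy} if $N_\ell(e)\ge2N$. Balls of radius $\ell+1$ contain at
most one cycle, so two given vertices are joined by at most two
non-backtracking walks of length $\ell$. A heavy edge thus receives inputs from
at least $N$ distinct edges of $D$.

Let $D'=\{e:|\Delta_e^{k+\ell}|>\eta\}$, and regard $\Delta_e^{k+\ell}$ as a
function of its at most $d^k$ inputs at time $\ell$. If at most two of them
come from heavy edges, \eqref{eq:dirty} gives
$|\Delta^{k+\ell}_e|\le2K_0\tau^k+\eta/2\le\eta$. So each $e\in D'$ has three
heavy inputs. In the computation tree their tails are three distinct vertices
of depth $k$, and the paths joining them meet at a vertex of smaller depth.
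Its image $v$ in $G$ is within distance $k$ of the tail of $e$ and has the
following property: through each of three distinct edges at $v$, the tails of
at least $N$ edges of $D$ can be reached by non-backtracking walks of length at
most $2k+\ell$. Call such a vertex a \emph{hub}. If there are $h$ hubs, then
$|D'|\le d^{k+2}h$.

To count the hubs, mark each edge of $D$ independently with probability $2/N$.
With probability at least $1-3e^{-2}>1/2$, a given hub reaches the tail of a
marked edge through each of its three edges. For each hub where this happens,
choose three such walks, and let $H$ be the union of all chosen walks. These
hubs have degree at least $3$ in $H$, and every vertex of degree $1$ in $H$ is
the tail of a marked edge. Also $|V(H)|\le d^{2k+\ell+1}|D|$. Take
$\epsilon=1/(Nd^{2k+\ell+1})$ and $\alpha=\delta(\epsilon)/d^{2k+\ell+1}$. Local
sparsity gives
\[
\sum_{v\in V(H)}(\deg_Hv-2)=2\bigl(|E(H)|-|V(H)|\bigr)\le\frac{2|D|}N .
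\]
Hence the number of vertices of degree at least $3$ is at most the number of
marked edges plus $2|D|/N$. Taking expectations, $h/2\le4|D|/N$, and so
$|D'|\le|D|/2$.
\end{proof}

\subsection{The forcing process at a stable fixed point}

Stability makes large clusters exponentially unlikely, and local sparsity
prevents the weight $W$ from compensating for this. Let $\overline W$ be
$\kappa$ raised to the number of closed cycles, so that $W\le\overline W$.

\begin{lem}\label{lem:moments}
There are constants $a,\delta>0$ such that, if $\Sm$ is the event that every
cluster has at most $\delta n$ vertices,
\begin{enumerate}
\item[(i)] $\EE[e^{a|Q_t|}\mid\F_{t-1}]\le\sqrt\gamma$, and hence
$\PP(\Sm^c)\le e^{-cn}$;
\item[(ii)] $\EE[\overline W^2\mathbf 1_\Sm]\le e^{K\Lambda}$;
\item[(iii)] the process closes a cycle longer than $\ell$ with probability at
most $K\Lambda\gamma^{-\ell/4}$.
\end{enumerate}
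\end{lem}

\begin{proof}
Given a vertex $i$ and a value $x$, consider the tree of non-backtracking walks
from $i$, and propagate $x$ along it by the signs $\sigma$. Keep each edge of
this tree independently, with the corresponding probability $\pi$, and let
$T(i,x)$ be the component of the root. As in \eqref{eq:telescope}, a walk $P$
belongs to it with probability at most $\kappa|w_P|$.

Choose $k$ with $\kappa M\theta^k\le1/2$. Observed every $k$ generations,
$T(i,x)$ is a branching process in which each individual has at most $d^k$
children, and at most $1/2$ on average. Exploring it one individual at a time
gives a walk with bounded steps and drift at most $-1/2$. By Azuma's
inequality, the number of vertices $|T(i,x)|$ has an exponential tail, uniformly
in $(i,x)$. We may thus choose $a$ with $\EE e^{a|T(i,x)|}\le\sqrt\gamma$.

In a non-void stage $t$, identify each vertex of $Q_t$ with its ancestral path.
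Distinct examinations then test distinct edges of the tree of walks from $t$,
with the right probabilities. Given $\F_{t-1}$, we can therefore couple the
stage with $T=T(t,X_t)$ so that every edge found open belongs to $T$. This
proves (i).

Suppose that the stage closes the cycle $C$ with the edge $(i,j)$. Then $T$
contains a subtree $H$ made of a path $P$ from $t$ to $C$, followed by the two
arcs of $C$ that lead to $j$, one of which may be empty. Given $P$, $C$ and
$X_t$, there are at most $2|C|$ such subtrees. Each has $|P|+|C|+1$ vertices and
lies in $T$ with probability at most $\kappa^3|w_Pw_C|$. Given that it does, the
parts of $T$ hanging from its vertices are independent, and each is dominated
by some $T(i',x')$. Hence
\[
\EE\bigl[e^{a|Q_t|}\ind{\text{stage $t$ closes }C}\bigm|\F_{t-1}\bigr]\le
z_{t,C}\egaldef2\kappa^3|C|\sum_{P:\,t\to C}|w_Pw_C|\,\gamma^{(|P|+|C|+1)/2}.
\]
Reversing the paths, and using stability and $\sqrt\gamma\,\theta<1$,
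\[
\sum_tz_{t,C}\le K|C|^2\gamma^{|C|/2}|w_C|\le K\gamma^{3|C|/4}|w_C| .
\]
A union bound gives (iii).

Finally, let $\epsilon=a/(2\log\kappa)$ and $\delta=\delta(\epsilon)$. If
$|Q_t|\le\delta n$, stage $t$ closes at most $1+\epsilon|Q_t|$ cycles. Its
contribution to $\overline W^2$ is then at most $\kappa^2e^{a|Q_t|}$, and is $1$
if it closes none. Conditioning on the stages in turn,
\[
\EE[\overline W^2\mathbf 1_\Sm]\le
\prod_t\Bigl(1+\kappa^2\sum_Cz_{t,C}\Bigr)\le e^{K\Lambda}.\qedhere
\]
\end{proof}

We next identify the local law of $X$. Let $S\subset V$, and let $f$ be a
function of $x_S$ with $|f|\le1$. Denote by $W^S_t$ the product of the weight
factors that come from cycles of $G[S]$ closed in the first $t$ stages, and put
\[
Y_t\egaldef W^S_t\sum_{x_{S\cap U_t}}\hat p_{S\cap U_t}(x)\,
f\bigl(x_{S\cap U_t},X_{S\setminus U_t}\bigr).
\]
Thus $Y_0=\sum\hat p_Sf$ and $Y_n=W_n^Sf(X_S)$. The next lemma says that $Y_t$
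is almost a martingale.

\begin{lem}\label{lem:local}
Let $B$ be the set of vertices within distance $2r$ of $S$. Assume that $G[B]$
reduces to $G[S]$ by successive deletions of vertices of degree at most one.
Then
\[
\sum_{t=1}^n\bigl|\EE[Y_t-Y_{t-1}\mid\F_{t-1}]\bigr|\le K|S|\,\kappa^{d|S|}\,\theta^r .
\]
\end{lem}

\begin{proof}
Each edge of $G[S]$ contributes a factor at most $\kappa$ to $Y_t$, so
$|Y_t|\le\kappa^{d|S|}$. Moreover $Y_t=Y_{t-1}$ unless $Q_t$ meets $S$.

Consider a non-void stage $t$. If $t\in B$, compare it with the stage run in
$G[U_{t-1}\cap B]$ with the same root value and the same clauses. The increment
of $Y$ in this second run has conditional mean zero. To see this, multiply the
identity of Lemma~\ref{lem:rep}(i) by $f$ and sum over $x$: the vertices of
$B\setminus S$ sum out on both sides, and all cycles of $G[B]$ lie in $G[S]$. If
$t\notin B$, compare with a void stage.

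Call a path open if it is open from one of the two values, which has
probability at most $2\kappa|w_P|$. If the two increments differ, one of the
runs meets $S$, so $G[U_{t-1}]$ contains an open path $P$ from $t$ to $S$.
Suppose that $|P|\le r$. Then $t\in B$, and since the runs differ, there is also
an open path from $t$ to the complement of $B$. After its last visit to $P$,
this second path has more than $r$ edges, none of them in $P$. The conditional
probability that the increments differ is therefore at most
\[
\sum_{P:\,t\to S}2\kappa|w_P|\Bigl(\ind{|P|>r}+(|P|+1)\,2\kappa M\theta^r\Bigr).
\]
By stability, the sum of these bounds over $t$ is at most $K|S|\theta^r$.
\end{proof}

\begin{lem}\label{lem:conc}
For all $R$ and $\zeta>0$ there is $c'>0$ such that, for large $n$, every
$R$-local observable satisfies $\PP(|F(X)-\bar F|>\zeta n)\le e^{-c'n}$.
\end{lem}

\begin{proof}
For fixed $r$, the ball of radius $R+2r$ around $i$ induces a tree for all but
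$o(n)$ vertices $i$. Sum over these vertices the processes $Y_t$ associated with
$(S_i,f_i)$, and call the result $\Sigma_t$. Then $\Sigma_0=\bar F+o(n)$ and
$\Sigma_n=F(X)+o(n)$. By Lemma~\ref{lem:local}, we can choose $r$ so that the
conditional means of the increments of $\Sigma$ have total modulus at most
$\zeta n/3$.

Each summand is bounded by $1$, since $G[S_i]$ is a tree. Hence
$|\Sigma_t-\Sigma_{t-1}|\le2d^{R+1}|Q_t|$. By Lemma~\ref{lem:moments}(i), the
centered increments $\xi_t$ satisfy
$\EE[e^{\lambda\xi_t}\mid\F_{t-1}]\le e^{K'\lambda^2}$ for
$|\lambda|\le1/K'$, where $K'$ may depend on $R$. Chernoff's bound then shows
that $|\sum_t\xi_t|>\zeta n/3$ has exponentially small probability.
\end{proof}

\subsection{Construction of the states}

The event $\Sm$ is not a function of the configuration. The remaining task is
to replace it by a condition on $x$ alone, and Lemma~\ref{lem:rep}(ii) allows
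us to do so.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\eta,\alpha$ from Proposition~\ref{prop:basin} and $\delta$ from
Lemma~\ref{lem:moments}, and let $\omega=\min(\delta/4,\alpha\eta/2)$. Choose
$R\ge2$ with $2\kappa^2M\theta^R\le\omega/2$. Define
\[
\Gamma_1(x)\egaldef\sum_{|P|=R}\ \prod_{(i,j)\in P}\pi^x_{ij},\qquad
\Gamma_2(x)\egaldef\sum_{j\in V}\sum_{i\in\partial j}\bigl|\Delta^{R-1}_{i\to j}(x)\bigr|,
\]
where $P$ runs over oriented paths, and $\Delta^{R-1}(x)$ is the result of $R-1$
updates of BP started at $x$. With $\Gamma=\Gamma_1+\Gamma_2$, set
\[
\Omega_b\egaldef\{\Gamma\le\omega n\},\qquad
\Omega_b^+\egaldef\{\Gamma\le2\omega n\}.
\]

If $x\in\Omega_b^+$, at most $\alpha n$ of the values $|\Delta_e^{R-1}(x)|$
exceed $\eta$. Proposition~\ref{prop:basin} gives (iv), and (iv) implies that
the sets $\Omega_b^+$ are disjoint. Grouping the paths by their first vertex,
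we see that $\Gamma$ is a constant multiple of an $R$-local observable. In
particular one variable affects it by at most $K$, which proves the first
assertion of (iii).

\emph{The process ends in $\Omega_b$.} Consider a vertex $j$ whose ball $S_j$
induces a tree. By the definition of $\pi^x$, the mean under $\hat p_{S_j}$ of
the term of $\Gamma_1$ attached to a path $P$ from $j$ is
\[
\sum_yb_j(y)\,\PP(P\text{ is open from }y)\le\kappa|w_P| .
\]
Hence $\bar\Gamma_1\le\kappa M\theta^Rn$.

For $i\in\partial j$, let $\nu_\pm$ be the law under $\hat p_{S_j}$, given
$x_j=\pm1$, of the variables at distance $R$ from $j$ in the branch of $i$. When
BP starts at $x$, the ratio of the initial message $k\to k'$ to the fixed one is
proportional to $b_{kk'}(x_k\mid\cdot)$. By induction on the depth,
\eqref{eq:update} then gives $2\Delta^{R-1}_{i\to j}=\log(\nu_+/\nu_-)$. The
ratio $\nu_+/\nu_-$ lies in $[1/\kappa,\kappa]$ by \eqref{eq:gbounds}, so
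\[
\max(\nu_+,\nu_-)\,\bigl|\log(\nu_+/\nu_-)\bigr|\le\kappa\,|\nu_+-\nu_-|.
\]
The mean of $|\Delta^{R-1}_{i\to j}|$ is thus at most
$\kappa\|\nu_+-\nu_-\|_{\mathrm{TV}}$. Couple the two Markov chains optimally,
edge by edge. A disagreement passes from a parent $k'$ to a child $k$ with
probability $|g'_{kk'}(0)|$, so it crosses a path $P$ with probability at most
$\kappa|w_P|$. Hence $\bar\Gamma_2\le\kappa^2M\theta^Rn$.

Altogether $\bar\Gamma\le\omega n/2$, and Lemma~\ref{lem:conc} yields
\begin{equation}\label{eq:typical}
\PP(X\notin\Omega_b)\le e^{-cn}.
\end{equation}
Since $|w_C|\le1-\beta$, Proposition~\ref{prop:lasso} gives
$\PP(W\ne0)\ge e^{-K\Lambda}$. By Lemma~\ref{lem:rep}(i) and $\Lambda=o(n)$,
\begin{equation}\label{eq:lower}
\hat p(\Omega_b)\ge\PP(W\ne0)-\PP(X\notin\Omega_b)\ge(1-o(1))\,e^{-K\Lambda}.
\end{equation}

\emph{Large clusters do not contribute to $\Omega_b^+$.} Fix $x\in\Omega_b^+$,
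and open the oriented edges independently with probabilities $\pi^x_{ij}$. The
number of open oriented paths of length $R$ has mean
$\Gamma_1(x)\le\delta n/2$. It is a function of at most $dn$ independent
variables, each of which affects it by at most $Rd^R$. If some cluster has more
than $\delta n$ vertices, this number is at least $\delta n-d^R$, because every
vertex of depth at least $R$ in the cluster is the end of such a path. The
bounded differences inequality~\cite{McD} and Lemma~\ref{lem:rep}(ii) give
$\PP^x(\Sm^c)\le e^{-cn}$. In other words,
\begin{equation}\label{eq:small}
(1-e^{-cn})\,\hat p(x)\le\EE\bigl[W\ind{X=x}\mathbf 1_\Sm\bigr]\le\hat p(x),
\qquad x\in\Omega^+_b .
\end{equation}
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:moments}(ii), every
$A\subset\Omega_b^+$ therefore satisfies
\begin{equation}\label{eq:upper}
\hat p(A)\le(1+o(1))\,e^{K\Lambda}\,\PP(X\in A)^{1/2}.
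\end{equation}

Now recall \eqref{eq:reparam} and $\Lambda=o(n)$. The first estimate of (i) is
\eqref{eq:lower} together with \eqref{eq:upper} for $A=\Omega_b$. Dividing
\eqref{eq:upper} by \eqref{eq:lower}, we obtain (ii) from Lemma~\ref{lem:conc},
and the second assertion of (iii) from \eqref{eq:typical}.

\emph{The exact weight.} Assume that $\Lambda$ and the number of cycles of each
length are bounded. Implied constants may now depend on the bound for $\Lambda$.
By \eqref{eq:small}, \eqref{eq:typical} and Lemma~\ref{lem:moments}(ii),
\[
\hat p(\Omega_b)=\EE[W\mathbf 1_\Sm]+o(1).
\]
Fix $\ell$, and let $S$ be the set of vertices that lie on cycles of length at
most $\ell$. Its size is bounded. For fixed $r$ and large $n$, each component of
its $2r$-neighborhood has bounded size, and so contains exactly one cycle. Thus
$G[S]$ is the disjoint union of the cycles of length at most $\ell$, and
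Lemma~\ref{lem:local} applies with $f=1$. As $r$ is arbitrary,
\[
\EE W_n^S=\prod_{|C|\le\ell}(1+w_C)+o(1).
\]
The same holds for $\EE[W^S_n\mathbf 1_\Sm]$, since $W_n^S$ is bounded. The
weights $W$ and $W^S_n$ both lie in $[0,\overline W]$, and they agree unless a
cycle longer than $\ell$ is closed. Parts (ii) and (iii) of
Lemma~\ref{lem:moments} give
\[
\bigl|\EE[(W-W_n^S)\mathbf 1_\Sm]\bigr|=O(\gamma^{-\ell/8}).
\]
Finally $\prod_{|C|>\ell}(1+w_C)=1+O(\gamma^{-\ell})$, and the product over all
cycles is bounded away from $0$ and $\infty$. Letting $n$ and then $\ell$ tend
to infinity proves \eqref{eq:weight}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regular}]
We use two standard first moment bounds in the configuration model, which
produces a simple graph with probability bounded below. First, for $k/n$ small,
some set of $k$ vertices spans more than $(1+\epsilon)k$ edges with probability
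at most $(K_\epsilon(k/n)^\epsilon)^k$. The sum of these bounds over
$k\le\delta(\epsilon)n$ tends to zero if $\delta(\epsilon)$ is small. Second, the
mean number of cycles of length $\ell$ is at most $K(d-1)^\ell$, for all $\ell$.
Therefore
\[
\Lambda^*\egaldef\sum_C\Bigl(\frac{\gamma\theta}{d-1}\Bigr)^{|C|}
\]
has bounded mean. It depends only on the graph, controls the number of cycles
of each length, and dominates $\Lambda$ for every fixed point with
$(d-1)\mu_2\le\theta$. These fixed points are $(2,\theta)$-stable.

Let $m_n\to\infty$ slowly. With probability at least $1-K/u-o(1)$, the graph
satisfies $\Lambda^*\le u$, as well as condition (b) of
Definition~\ref{def:sparse} for $\epsilon=1,1/2,\dots,1/m_n$.
Theorem~\ref{thm:main}, with formula \eqref{eq:weight}, applies to every
sequence of such graphs, and hence uniformly to all of them. The constants $c$
and $c'$ do not depend on $u$. Letting $u\to\infty$ slowly with $n$ ends the
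proof.
\end{proof}

The restriction to pairwise interactions cannot be dropped. Take any factor
graph with $m\ge6n$ factors, each on three variables, and let
$\psi_a=1+\frac9{10}\sigma_a\prod_{i\in a}x_i$ with $\sigma_a=\pm1$. Uniform
messages form a fixed point with $Z_B=2^n$. Its pair beliefs are uniform, so
$\mu_2=0$ and the condition of~\cite{MLF} holds. Choose the signs at random. By
Hoeffding's inequality, a given configuration has fewer than $m/4$ factors equal
to $1/10$ with probability at most $e^{-m/8}<2^{-n}$. For some choice of signs
no configuration does, and then
\[
Z/Z_B\le(1.9^3\times0.1)^{m/4}<0.69^{m/4}.
\]
No set can then have probability $e^{o(n)}Z_B/Z$.

\section{Conclusion}\label{sec:conclusion}

For binary pairwise models on locally sparse graphs, a stability condition that
can be checked from the output of BP certifies that the fixed point is a mode
of the MRF. The beliefs give the marginals of the mode and the Bethe formula
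gives its weight, whatever other fixed points exist. In particular, patterns
encoded as such fixed points are disjoint components of the model, and BP
retrieves each of them from a corrupted sample. The link is
\eqref{eq:telescope}: the weights that propagate a perturbation of the messages
also propagate an implication in the forcing process.

The theorem does not assert that the sets $\Omega_b$ exhaust the measure, since
a model may have other states. It also leaves out fixed points that are stable
only through cancellations between signs. For higher-order factors stability
is not sufficient, as shown above, and larger alphabets are not treated here.
In both cases it is natural to ask whether stability together with
non-reconstruction on the computation tree gives the analogue of
\eqref{eq:weight}.

\begin{thebibliography}{99}\small

\bibitem{BM} D.~Burshtein and G.~Miller. Expander graph arguments for
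message-passing algorithms. \emph{IEEE Trans. Inform. Theory} 47, 2001.

\bibitem{CC} M.~Chertkov and V.~Chernyak. Loop series for discrete statistical
models on graphs. \emph{J. Stat. Mech.}, P06009, 2006.

\bibitem{CR} V.~Chv\'atal and B.~Reed. Mick gets some (the odds are on his
side). \emph{FOCS}, 1992.

\bibitem{CGGRSV} A.~Coja-Oghlan, A.~Galanis, L.~A.~Goldberg,
J.~B.~Ravelomanana, D.~\v{S}tefankovi\v{c} and E.~Vigoda. Metastability of the
Potts ferromagnet on random regular graphs. arXiv:2202.05777.

\bibitem{CP1} A.~Coja-Oghlan and W.~Perkins. Bethe states of random factor
graphs. arXiv:1709.03827.

\bibitem{CP2} A.~Coja-Oghlan and W.~Perkins. Spin systems on Bethe lattices.
arXiv:1808.03440.

\bibitem{DMS} A.~Dembo, A.~Montanari and N.~Sun. Factor models on locally
tree-like graphs. \emph{Ann. Probab.} 41, 2013.

\bibitem{ES} R.~Edwards and A.~Sokal. Generalization of the
Fortuin--Kasteleyn--Swendsen--Wang representation and Monte Carlo algorithm.
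\emph{Phys. Rev. D} 38, 1988.

\bibitem{FLA} C.~Furtlehner, J.-M.~Lasgouttes and A.~Auger. Learning multiple
belief propagation fixed points for real time inference. \emph{Physica A} 389,
2010.

\bibitem{Harris} T.~E.~Harris. A lower bound for the critical probability in a
certain percolation process. \emph{Proc. Cambridge Philos. Soc.} 56, 1960.

\bibitem{HJP} T.~Helmuth, M.~Jenssen and W.~Perkins. Finite-size scaling, phase
coexistence, and algorithms for the random cluster model on random graphs.
\emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 59, 2023.

\bibitem{Heskes} T.~Heskes. Stable fixed points of loopy belief propagation are
local minima of the Bethe free energy. \emph{NIPS}, 2002.

\bibitem{Janson} S.~Janson. Random regular graphs: asymptotic distributions and
contiguity. \emph{Combin. Probab. Comput.} 4, 1995.

\bibitem{KMCP} C.~Knoll, D.~Mehta, T.~Chen and F.~Pernkopf. Fixed points of
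belief propagation: an analysis via polynomial homotopy continuation.
\emph{IEEE Trans. Pattern Anal. Mach. Intell.} 40, 2018.

\bibitem{MV} N.~Macris and M.~Vuffray. The Bethe free energy allows to compute
the conditional entropy of graphical code instances. A proof from the polymer
expansion. arXiv:1310.1294.

\bibitem{MLF} V.~Martin, J.-M.~Lasgouttes and C.~Furtlehner. Local stability of
Belief Propagation algorithm with multiple fixed points. \emph{STAIRS}, 2012.

\bibitem{McD} C.~McDiarmid. On the method of bounded differences. \emph{Surveys
in Combinatorics}, 1989.

\bibitem{MM} M.~M\'ezard and A.~Montanari. \emph{Information, Physics, and
Computation}. Oxford University Press, 2009.

\bibitem{MMS} A.~Montanari, E.~Mossel and A.~Sly. The weak limit of Ising
models on locally tree-like graphs. \emph{Probab. Theory Related Fields} 152,
2012.

\bibitem{MK} J.~Mooij and H.~Kappen. Sufficient conditions for convergence of
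the sum-product algorithm. \emph{IEEE Trans. Inform. Theory} 53, 2007.

\bibitem{Pearl} J.~Pearl. \emph{Probabilistic Reasoning in Intelligent
Systems}. Morgan Kaufmann, 1988.

\bibitem{Ruozzi} N.~Ruozzi. The Bethe partition function of log-supermodular
graphical models. \emph{NIPS}, 2012.

\bibitem{SS} M.~Sipser and D.~Spielman. Expander codes. \emph{IEEE Trans.
Inform. Theory} 42, 1996.

\bibitem{SWW} E.~Sudderth, M.~Wainwright and A.~Willsky. Loop series and Bethe
variational bounds in attractive graphical models. \emph{NIPS}, 2007.

\bibitem{TJ} S.~Tatikonda and M.~Jordan. Loopy belief propagation and Gibbs
measures. \emph{UAI}, 2002.

\bibitem{WJW} M.~Wainwright, T.~Jaakkola and A.~Willsky. Tree-based
reparameterization framework for analysis of sum-product and related
algorithms. \emph{IEEE Trans. Inform. Theory} 49, 2003.

\bibitem{Wat} Y.~Watanabe. The geometry of exact recovery in belief
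propagation. arXiv:2612.35983.

\bibitem{WF} Y.~Watanabe and K.~Fukumizu. Graph zeta function in the Bethe free
energy and loopy belief propagation. arXiv:1002.3307.

\bibitem{WJ} A.~Weller and T.~Jebara. Clamping variables and approximate
inference. \emph{NIPS}, 2014.

\bibitem{YFW} J.~Yedidia, W.~Freeman and Y.~Weiss. Constructing free-energy
approximations and generalized belief propagation algorithms. \emph{IEEE Trans.
Inform. Theory} 51, 2005.

\end{thebibliography}
\end{document}
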